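# The Multidimensional Gaussian Sequential Rate-Distortion Function Generically Has No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the sequential rate-distortion (SRD) function of a $p$-dimensional Gauss-Markov source is given by a reverse water-filling formula. We answer this for every $p\ge2$ and every source outside a proper algebraic subset. As functions of the water level, the rate and the distortion have a closed form when the optimal sensor has rank $0$ or $p$. At any other rank, they cannot be obtained from finitely many arithmetic operations, radicals, exponentials, logarithms, indefinite integrals, and eigenvalue decompositions of matrices of size up to $3^{p/2}$. A similar statement holds for the rate as a function of the distortion, and for the rate-cost function of LQG control. We also show that the SRD function in dimension $2N$ encodes the Max-Cut semidefinite program on $N$ vertices.

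**Index Terms.** Sequential rate-distortion function, reverse water-filling, Gauss-Markov process, Galois group, semidefinite programming.

## I. Introduction

The SRD function goes back to Gorbunov and Pinsker [1] and was brought into control theory by Tatikonda, Sahai and Mitter [2]. It is the least information rate at which a source can be reproduced causally with a given distortion. It bounds the rate of zero-delay codes from below, and it determines the least directed information needed to attain a given LQG cost [3].

Without causality, the rate-distortion function of a stationary Gaussian source is given by reverse water-filling [4]. A sequential version for vector Gauss-Markov sources was proposed in [2]. Stavrou, Tanaka and Tatikonda [5] refuted it and proved that the SRD function is the value of a semidefinite program (SDP). They also noted that they knew of no analytical expression for it. This leaves open whether some other formula is correct. We show that for almost every source there is none, unless all modes are active or all are inactive.

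### A. Related Literature

The scalar SRD function is explicit [1], [2]. The determinant maximization problem for vector sources is due to Tanaka *et al.* [6]. Kostina and Hassibi [7] gave explicit lower bounds. Stavrou *et al.* [8], [9] derived reverse water-filling characterizations from the Karush-Kuhn-Tucker (KKT) conditions, which reduce to a Riccati equation when all modes are active. Stavrou and Skoglund [10] obtained reverse water-filling solutions under structural assumptions on the system matrices. Economists study the same problem under the name of dynamic rational inattention, where special cases have been solved and the general case is treated numerically [11], [12]. To our knowledge, no impossibility result was known for the SRD function.

Galois theory has been used to exclude radical solutions of optimization problems since Bajaj [13]; see [14] for a recent Gaussian example. Root finding of bounded degree is excluded for graph drawing problems in [15]. The criterion for closed forms that we use is Khovanskii's [16]. Computing Galois groups through monodromy is classical; see Harris [17].

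### B. Contributions

Our first and main contribution is Theorem 1. It determines, for all sources outside an algebraic hypersurface, the water levels at which the SRD problem has a closed form. The obstruction is present already for $p=2$ and grows exponentially with $p$. The proof degenerates the KKT equations to curves whose monodromy can be computed by hand.

Our second contribution, Theorem 2, concerns algorithms. Any accurate method for the SRD function also solves the Max-Cut SDP [18] in half the dimension.

Section II defines the SRD function and closed forms. Section III recalls the known structure of the problem. Section IV states the results, and Section V concludes. The main proofs are in the appendices.

**Notation.** Logarithms are natural, and $\circ$ is the entrywise product. The transpose $^{\mathsf T}$ never involves complex conjugation. The symmetric and alternating groups on $N$ letters are $\mathrm{Sym}_N$ and $\mathrm{Alt}_N$.

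## II. Problem Formulation

### A. The Gaussian SRD function

Consider the $\mathbb R^p$-valued process
$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf w_t ,$$
where $\mathbf w_t\sim\mathcal N(0,W)$ is white, $W\succ0$, and $\mathbf x_0$ is an independent nondegenerate Gaussian vector. For a weight $\Theta\succ0$, let
$$R^{\mathrm{SRD}}(D)=\lim_{n\to\infty}\ \inf\ \frac{1}{n+1}I(\mathbf x^n;\mathbf y^n).$$
The infimum is over causal kernels $\prod_t\mathbf P(dy_t|y^{t-1},x^t)$ with $\mathbb E(\mathbf x_t-\mathbf y_t)^{\mathsf T}\Theta(\mathbf x_t-\mathbf y_t)\le D$ for all $t$. We call $\mathfrak s=(A,W,\Theta)$ the *source*.

### B. Closed forms

**Definition 1.** A function of a real variable $\tau$ has a *closed form of order $k$* on an interval if, on some open subinterval, it agrees with an element of a tower
$$\mathbb C(\tau)=F_0\subset F_1\subset\dots\subset F_n .$$
Here the $F_j$ are fields of meromorphic functions on a complex disc, and $F_{j+1}=F_j(g)$, where either $g'\in F_j$, or $g'/g\in F_j$, or $g$ is algebraic of degree at most $k$ over $F_j$.

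This allows arbitrary constants, derivatives, radicals, exponentials, logarithms and indefinite integrals, nested to any finite depth. It allows linear systems of any size, and hence Lyapunov equations. It allows eigenvalue decompositions of $k\times k$ matrices, and hence $p\times p$ algebraic Riccati equations once $k\ge2p$. Case distinctions such as $\max\{0,\cdot\}$ are covered because one may pass to a subinterval.

## III. Prior Work on the SRD Function

### A. Structure of the optimal solution

**Lemma 1** ([5, Theorem 1], [6]). *With $S=APA^{\mathsf T}+W$,*
$$R^{\mathrm{SRD}}(D)=\min\Big\{\tfrac12\log\frac{\det S}{\det P}\ :\ 0\prec P\preceq S,\ \operatorname{tr}(\Theta P)\le D\Big\}.\tag{1}$$

This is stated in [5] for $\Theta=I$. The general case follows because the problem is invariant under the change of coordinates
$$(A,W,\Theta)\mapsto(TAT^{-1},\,TWT^{\mathsf T},\,T^{-\mathsf T}\Theta T^{-1}).\tag{2}$$

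**Lemma 2** (cf. [9], [11]). *For $\lambda>0$, the function $\log(\det S/\det P)+\lambda\operatorname{tr}(\Theta P)$ has a unique minimizer $P(\lambda)$ on $\{0\prec P\preceq S\}$. The minimizer is continuous and semialgebraic in $\lambda$. It is characterized by the existence of $\Delta,\Lambda\succeq0$ with $\Delta\Lambda=0$ and*
$$\begin{aligned}P+\Delta-APA^{\mathsf T}&=W,\\ P^{-1}-\Lambda-A^{\mathsf T}\big((P+\Delta)^{-1}-\Lambda\big)A&=\lambda\Theta.\end{aligned}\tag{3}$$

*Proof.* Put $M=A^{\mathsf T}S^{-1}A\succeq0$. Then $P^{-1}-M=(P+PA^{\mathsf T}W^{-1}AP)^{-1}\succ0$. So the second derivative $\operatorname{tr}[(P^{-1}X)^2]-\operatorname{tr}[(MX)^2]$ is positive in every symmetric direction $X\ne0$. The function tends to infinity when $P$ becomes singular or unbounded, and small multiples of $I$ are strictly feasible. This gives existence, uniqueness, continuity and the KKT conditions (3), which are semialgebraic. ∎

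Define
$$D(\lambda)=\operatorname{tr}(\Theta P),\qquad R(\lambda)=\tfrac12\log\frac{\det S}{\det P},\qquad r(\lambda)=\operatorname{rank}\Delta .$$
Then $R(\lambda)=R^{\mathrm{SRD}}(D(\lambda))$, and $-\lambda/2$ is a subgradient of $R^{\mathrm{SRD}}$ at $D(\lambda)$. Apart from finitely many points, $r$ is locally constant, $D$ and $R$ are analytic, and
$$2R'(\lambda)+\lambda D'(\lambda)=0.\tag{4}$$

We call $1/\lambda$ the *water level*. The integer $r(\lambda)=\operatorname{rank}(P^{-1}-S^{-1})$ is the dimension of the optimal sensor [6], that is, the number of active modes. For $A=0$ and $\Theta=I$, it counts the eigenvalues of $W$ above the water level.

### B. Known expressions

Take $\Theta=I$. Where $r=0$, the rate vanishes and $D(\lambda)$ is constant. Where $r=p$, we have $\Lambda=0$, and (3) becomes the Riccati equation $P+PA^{\mathsf T}W^{-1}AP=I/\lambda$; cf. [9]. If $\beta_i$ are the eigenvalues of $A^{\mathsf T}W^{-1}A$, this gives
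$$D=\sum_i d_i,\quad R=\tfrac12\log\det W+\tfrac12\sum_i\log\Big(\beta_i+\frac1{d_i}\Big),\quad d_i=\frac{2}{\lambda+\sqrt{\lambda^2+4\lambda\beta_i}}.\tag{5}$$
These are closed forms of order $1$ in $\lambda$.

The *noncausal* reverse water-filling formula for a stable source is a closed form of order $2p$ at all water levels $\theta$. Indeed, $2\pi\,dD/d\theta$ is the total measure of the frequencies at which the eigenvalues of the spectral density exceed $\theta$. The endpoints $\omega$ of these frequency sets come from roots $z=e^{i\omega}$ of the polynomial
$$z^p\det\big(W-\theta(zI-A)(z^{-1}I-A^{\mathsf T})\big),$$
which has degree at most $2p$.

## IV. Main Results

We establish two statements.

1. For almost every source, the cases $r=0$ and $r=p$ are the only ones with a reverse water-filling formula.
2. Computing the SRD function is at least as hard as solving the Max-Cut SDP.

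### A. Nonexistence of closed forms

For $0<r<p$, put $q=\max\{r,p-r\}\ge p/2$ and
$$N_\lambda=\max\Big\{7,\frac{3^{q+1}-1}{2}\Big\},\qquad N_D=\max\Big\{5,\frac{3^{q}-1}{2}\Big\}.$$

**Theorem 1.** *For every $p\ge2$ there is a nonzero polynomial $f$ in the entries of $\mathfrak s=(A,W,\Theta)$, with rational coefficients, such that the following holds whenever $f(\mathfrak s)\neq0$. Let $J$ be any open interval on which $r(\lambda)=r$ with $0<r<p$. Then:*

*(i) neither $D(\lambda)$ nor $R(\lambda)$ has a closed form of order less than $N_\lambda$ on $J$;*

*(ii) $R^{\mathrm{SRD}}(D)$ has no closed form of order less than $N_D$ on $D(J)$.*

*The same holds for $\Theta=I$, with a nonzero polynomial in $(A,W)$.*

*Proof.* See Appendices A–C. ∎

**Remark 1.** We have $N_\lambda>2p$ and $N_\lambda>3^{p/2}$ for all $p\ge2$. So the operations that solve the noncausal problem never suffice for the causal problem on $J$, even together with any finite number of $p\times p$ Riccati equations. The theorem does not exclude infinite iterations, or parametrizations by a variable other than the water level or the distortion. Special sources, such as decoupled ones, do have formulas, and they satisfy $f=0$.

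**Remark 2.** An interval $J$ exists for almost every source for which $A$ has an eigenvalue $a$ with $|a|<1$. By (2), we may take $\Theta=I$. Formula (5) is feasible for large $\lambda$, so $r=p$ there. It is infeasible for small $\lambda$, because all $d_i\to\infty$ while a left eigenvector $v$ forces $(1-|a|^2)v^*Pv\le v^*Wv$. If no $J$ existed, $r$ would jump between $0$ and $p$ at some $\lambda$. By continuity, the solution of $P=APA^{\mathsf T}+W$ would then make $P+PA^{\mathsf T}W^{-1}AP$ a multiple of $I$. This is a nontrivial algebraic condition, as $A=0$ shows.

The theorem carries over to control. Consider the plant $\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\mathbf w_t$ with $B$ square, and with state and input weights $Q,M\succ0$. Let $\Xi$ be the stabilizing solution of
$$\Xi=A^{\mathsf T}\Xi A-\Theta+Q,\qquad\Theta=A^{\mathsf T}\Xi B(B^{\mathsf T}\Xi B+M)^{-1}B^{\mathsf T}\Xi A .$$
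By [3], the least directed information rate that attains the LQG cost $D+\operatorname{tr}(W\Xi)$ is the minimum in (1).

**Corollary 1.** *For Lebesgue-almost every $(A,B,W,Q,M)$, the conclusions of Theorem 1 hold for the LQG rate-cost function.*

*Proof.* For invertible $A,B,\Xi$, the map $M\mapsto\Theta$ is birational. So $f(A,W,\Theta)$ vanishes only on a null set of $(A,B,W,\Xi,M)$. The smooth map to $(A,B,W,Q,M)$, a space of the same dimension, takes this to a null set. ∎

### B. The Max-Cut SDP inside the SRD function

Let $\Pi\succeq0$ be an $N\times N$ matrix with $\operatorname{tr}\Pi=\frac12$, and let
$$\mu=\min\{\operatorname{tr}(\Pi Y):\ Y\succeq0,\ Y_{ii}=1\ \text{for all } i\}.$$
The Max-Cut relaxation [18] of any weighted graph takes this form after adding a multiple of $I$ and scaling. Let $U(\omega)$ be the planar rotation by $\omega$. Set $p=2N$, $\omega_i=2\arctan(i/N)$, and
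$$A=\bigoplus_{i=1}^NU(\omega_i),\qquad W=I,\qquad\Theta=I+A^{\mathsf T}(\Pi\otimes I_2)A-\Pi\otimes I_2 .$$
These matrices are rational if $\Pi$ is, and $\frac12I\preceq\Theta\preceq\frac32I$.

**Theorem 2.** *For this source and all $D\ge p^3$,*
$$0\le R^{\mathrm{SRD}}(D)-\frac p2\log\Big(1+\frac{p}{D+1-2\mu}\Big)\le\frac{p^8}{D^3}.$$

*Proof.* See Appendix D. ∎

The logarithmic term has derivative at least $p^2/(4D^2)$ in $\mu$. So one evaluation of $R^{\mathrm{SRD}}(D)$ with error $p^8/D^3$ determines $\mu$ within $8p^6/D$. Thus $O(\log(N/\varepsilon))$ bits of a single SRD value give the Max-Cut SDP value to accuracy $\varepsilon$.

## V. Conclusions

The failure of dynamic reverse water-filling found in [5] cannot be repaired by a better formula. For almost every source, a formula in the water level exists when all modes are active or none is. In every other case, a closed form would have to contain an algebraic equation whose degree is at least seven and exponential in the dimension. Any accurate general-purpose algorithm for the SRD function must also be able to solve the Max-Cut SDP.

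## Appendix A. Galois Groups of the KKT Equations

Let $\mathcal G_k$ be the class of finite groups whose nonabelian composition factors have order at most $k!$. It contains all solvable groups and is closed under subgroups, quotients and extensions. If $N\ge5$ and $k<N$, then $\mathrm{Alt}_N\notin\mathcal G_k$.

**Lemma 3** (after [16]). *If an algebraic function $h$ has a closed form of order $k$, its Galois group over $\mathbb C(\tau)$ lies in $\mathcal G_k$.*

*Proof.* Suppose that the element $g$ adjoined to $F_j$ is algebraic over $F_j$. If $g'\in F_j$, taking the trace shows that $g\in F_j$. If $g'/g\in F_j$, taking the norm shows that a power of $g$ lies in $F_j$. So every step is purely transcendental, radical, or of degree at most $k$.

Replace the algebraic steps successively by splitting fields, and let $H_j$ be the Galois group of the minimal polynomial of $h$ over the $j$th enlarged field. Then $H_{j+1}$ is normal in $H_j$ with quotient in $\mathcal G_k$, and $H_n$ fixes $h$.

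Let $H^*$ be the smallest normal subgroup of $H_0$ with quotient in $\mathcal G_k$. By closure under extensions, $H^*$ has no nontrivial quotient in $\mathcal G_k$. By induction, $H^*\subset H_j$ for all $j$. So $H^*$ fixes $h$ and, being normal, all its conjugates. Hence $H^*$ is trivial. ∎

### 1) Obstructions

Consider $\ell$ holomorphic equations $F(\xi)=0$ on a complex manifold of dimension $\ell+1$, together with a holomorphic function $\tau(\xi)$. A *branch* is a holomorphic germ $\xi(s)$ with $F(\xi(s))=0$ and $\tau(\xi(s))=s$.

A *$k$-obstruction for $\tau$* consists of finitely many branches at a base point and finitely many loops in the $s$-plane. We require that the branches continue along the loops and are permuted by them, and that these permutations generate a group outside $\mathcal G_k$. The obstruction is *regular* if the Jacobian of $(F,\tau)$ is invertible along all the continuations.

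The loops can be moved slightly to avoid the zeros of any holomorphic function that vanishes identically on no branch. In particular, suppose that the solution set contains an algebraic curve on which $dF$ generically has full rank and $\tau$ has monodromy group outside $\mathcal G_k$. Then there is a regular $k$-obstruction. We use three further facts.

* **(O1)** A regular obstruction persists under perturbations of $(F,\tau)$ that are uniformly small near the continuations. Indeed, by compactness and the implicit function theorem, each continuation has a unique nearby continuation. So the permutations do not change.
* **(O2)** An obstruction for $\tau$ gives one for $\phi(\tau)$, for any nonconstant rational $\phi$. Move the loops off the poles and critical points of $\phi$, and take their images. Regularity is preserved.
* **(O3)** Suppose that one set of branches maps onto another, compatibly with the loops. Then the first group maps onto the second. If the fibres have at most four elements, the kernel is solvable, so one group lies in $\mathcal G_k$ exactly when the other does.

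### 2) The KKT curve

From now on, sources may be complex, with $W$ and $\Theta$ symmetric. A source is *generic* if its independent entries are algebraically independent over $\mathbb Q$. Generic sources are dense.

Let $\nu=p(p+1)/2$. Let $\mathcal N_r$ be the set of pairs $(\Delta,\Lambda)$ of complex symmetric matrices with $\operatorname{rank}\Delta=r$ and $\Delta\Lambda=0$. It is a vector bundle over the symmetric matrices of rank $r$, so it is smooth and irreducible of dimension $\nu$. Let
$$\mathcal V=\{(A,P,\Delta,\Lambda,\lambda):\ P=P^{\mathsf T},\ (\Delta,\Lambda)\in\mathcal N_r,\ \lambda\det P\det(P+\Delta)\ne0\}.$$
This is a smooth irreducible variety defined over $\mathbb Q$.

Equations (3) define $W$ and $\Theta$ as regular functions on $\mathcal V$. So are $D=\operatorname{tr}(\Theta P)$ and $\rho=\det(P+\Delta)/\det P$. The dimension of $\mathcal V$ is $p^2+2\nu+1$, one more than the number of entries of $\mathfrak s$. The *KKT curve* of a source is the fibre of $\mathcal V$ over it, that is, system (3) in the unknowns $(P,\Delta,\Lambda,\lambda)$.

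Let $\tau$ be $\lambda$ or $D$. We say that $(p,r,\tau)$ is *$k$-obstructed* if the KKT curve of some generic source has a $k$-obstruction for $\tau$. By (O1), a regular obstruction for any one complex source suffices.

**Lemma 4.** *Let $(p,r,\tau)$ be $k$-obstructed, and let $\mathbb K$ be an algebraic closure of $\mathbb Q(\mathfrak s)$. Then:*

*(a) $\mathbb Q(\mathcal V)$ is a finite extension of $\mathbb Q(\mathfrak s,\tau)$;*

*(b) the Galois group $H$ of the normal closure of $\mathbb K\cdot\mathbb Q(\mathcal V)$ over $\mathbb K(\tau)$ is not in $\mathcal G_k$;*

*(c) every generic source has a regular $k$-obstruction for $\tau$.*

*Proof.* The coordinates of a branch for a generic source generate a field containing $\mathfrak s$ and $\tau$. Its transcendence degree over $\mathbb Q$ is therefore $\dim\mathcal V$. So the branch is a generic point of $\mathcal V$, and this field is isomorphic to $\mathbb Q(\mathcal V)$. This proves (a).

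Extending the algebraically closed constant field $\mathbb K$ to $\mathbb C$ does not change Galois groups. Hence every branch of every generic source has Galois group $H$ over $\mathbb C(\tau)$. The group of an obstruction is then a quotient of a subgroup of a power of $H$, which proves (b).

By (a), the map $(\mathfrak s,\tau)$ on $\mathcal V$ is a finite unramified covering outside a hypersurface defined over $\mathbb Q$. For a generic source, this hypersurface excludes finitely many values of $\tau$. The monodromy group of a branch equals its Galois group $H$, which proves (c). ∎

## Appendix B. Construction of Obstructions

In this appendix, $t$ is a complex variable. For $A=\operatorname{diag}(a_i)$, define
$$K_{ij}=\frac{1+a_ia_j}{1-a_ia_j}.$$
We will use the following scaling. Let the numbers $\alpha_i$ be distinct positive powers of a small $\eta>0$, and put
$$a_i=\frac{1-\alpha_i}{1+\alpha_i},\qquad g_i=(2\alpha_i)^{1/4},\qquad G=\operatorname{diag}(g_i).$$
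Then, as $\eta\to0$,
$$K':=G^2KG^2=\Big[\frac{2\sqrt{\alpha_i\alpha_j}\,(1+\alpha_i\alpha_j)}{\alpha_i+\alpha_j}\Big]_{ij}\longrightarrow I.\tag{6}$$

### 1) Dimension two

**Lemma 5.** *$(2,1,\lambda)$ is $k$-obstructed for $k<7$, and $(2,1,D)$ is $k$-obstructed for $k<5$.*

*Proof.* **Step 1: a polynomial form of (3).** Let $A=\operatorname{diag}(a_1,a_2)$ with all $a_ia_j\neq1$. Write $W=\Sigma-A\Sigma A$ and $\Theta=\Omega-A\Omega A$. Consider the following system in $\gamma,\delta\in\mathbb C^2\setminus\{0\}$ and $c\in\mathbb C$:
$$\Sigma\gamma=d\circ\delta,\qquad\Omega\delta=d\circ\gamma,\qquad\text{where } d=c\,(1,1)^{\mathsf T}+K(\gamma\circ\delta).\tag{7}$$
Given a solution, put $\kappa_\pm=c\pm\gamma^{\mathsf T}\delta$, $\Delta=2\delta\delta^{\mathsf T}$, and
$$P=\Sigma-K\circ\delta\delta^{\mathsf T}-\delta\delta^{\mathsf T},\qquad Q=\Omega-K\circ\gamma\gamma^{\mathsf T}-\gamma\gamma^{\mathsf T},\qquad S=P+\Delta .$$
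Since $(K_{ij}+1)(1-a_ia_j)=2$, we have
$$S-APA=W,\qquad Q+2\gamma\gamma^{\mathsf T}-AQA=\Theta .$$
Equations (7) give $P\gamma=\kappa_-\delta$, $S\gamma=\kappa_+\delta$ and $Q\delta=\kappa_-\gamma$.

Suppose that $\kappa_+\kappa_-\det P\ne0$. Then $\det S=(\kappa_+/\kappa_-)\det P\neq0$. Put $\lambda=1/(\kappa_+\kappa_-)$ and $\Lambda=S^{-1}-\lambda Q$. We obtain
$$P^{-1}-S^{-1}=P^{-1}\Delta S^{-1}=2\lambda\gamma\gamma^{\mathsf T},\qquad\Lambda\delta=0 .$$
So (3) holds with $r=1$, and
$$1/\lambda=c^2-(\gamma^{\mathsf T}\delta)^2,\qquad D=\operatorname{tr}(\Theta\Sigma)-2\,\delta^{\mathsf T}\Omega\delta .$$
This map to the KKT curve is at most four-to-one. Indeed, the image determines $\gamma$ and $\delta$ up to signs, and these determine $c$.

**Step 2: a limit.** Take $(\alpha_1,\alpha_2)=(\eta,\eta^2)$ in (6), and substitute
$$\gamma=G\gamma',\quad\delta=G\delta',\quad\Sigma=G^{-1}\Sigma'G^{-1},\quad\Omega=G^{-1}\Omega'G^{-1},\quad c=t/g_1^2 .$$
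Let $\eta\to0$ with the primed quantities and $t$ fixed, and drop the primes. System (7) tends to
$$\Sigma\gamma=d\circ\delta,\qquad\Omega\delta=d\circ\gamma,\qquad d=(t+\gamma_1\delta_1,\ \gamma_2\delta_2)^{\mathsf T}.\tag{8}$$
The quantity $\delta^{\mathsf T}\Omega\delta$ is unchanged, $g_1^2\kappa_\pm\to t$, and $g_1^4/\lambda\to t^2$. Also $GPG\to P_0:=\Sigma-\operatorname{diag}(\delta_i^2)$.

Take $\Sigma_{12}=\Omega_{12}=1$. Then $P_0\gamma=(t\delta_1,0)^{\mathsf T}$ gives $\gamma_2\det P_0=-t\delta_1$. So the nonvanishing condition of Step 1 holds in the limit wherever $t\delta_1\ne0$.

Put $x=\gamma_1/\gamma_2$ and $z=\delta_1/\delta_2$. Where all coordinates of $\gamma$ and $\delta$ are nonzero, (8) is equivalent to
$$\delta_2^2=x+\Sigma_{22},\qquad\gamma_2^2=z+\Omega_{22},\qquad t=\frac{\gamma_2(\Sigma_{11}x+1)}{z\delta_2}-xz\gamma_2\delta_2,$$
together with the plane cubic
$$x(\Sigma_{11}x+1)(z+\Omega_{22})=z(\Omega_{11}z+1)(x+\Sigma_{22}).\tag{9}$$
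The Jacobian has full rank over the smooth points of (9).

**Step 3: the function $\lambda$.** Take $\Sigma_{11}=0$ and $\Sigma_{22}=\Omega_{11}=\Omega_{22}=1$. Then (9) has the reduced component $z=x/(x+1)$. Over it, $s=\gamma_2\delta_2$ satisfies $s^2=2x+1$, and
$$t=\frac{2s}{s^2-1}-\frac{s(s^2-1)^2}{2(s^2+1)} .$$
This function has four simple poles and a triple pole at infinity. Its monodromy group is therefore transitive of prime degree $7$, hence primitive, and it contains a $3$-cycle. By Jordan's theorem, a primitive group containing a $3$-cycle contains the alternating group. By (O3) and (O2), system (8) has a regular $k$-obstruction for $t^2$ whenever $k<7$.

**Step 4: the function $D$.** Take $\Sigma_{11}=\Omega_{11}=1$, $\Sigma_{22}=2$ and $\Omega_{22}=-1$. With $\xi=x+2$ and $\zeta=z-1$, equation (9) reads
$$\xi+\frac2\xi-3=\zeta+\frac2\zeta+3=:w .$$
This is the fibre product of two double covers of the $w$-line, branched over the disjoint sets $\{-3\pm2\sqrt2\}$ and $\{3\pm2\sqrt2\}$. It is therefore smooth and irreducible. On it,
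$$\delta^{\mathsf T}\Omega\delta=\xi\zeta(w+1).$$
The poles of this function lie over $w=\infty$. They are at $(\xi,\zeta)=(\infty,\infty),(0,\infty),(\infty,0)$, with orders $3,1,1$. As in Step 3, its monodromy group contains $\mathrm{Alt}_5$. The function $t$ is not identically zero, since it is unbounded near $(\infty,\infty)$. So (8) has a regular $k$-obstruction for $\delta^{\mathsf T}\Omega\delta$ whenever $k<5$.

**Step 5: return to (3).** In both cases, move the loops so that $t\delta_1\neq0$ along them. By (O1), the obstructions persist for small $\eta$, and then for an open set of parameters $(a_1,a_2,\Sigma,\Omega)$ in (7). By Step 1, (O2) and (O3), they give obstructions on the KKT curves. Applying (2) with complex $T$ gives obstructions for an open set of sources, and this set contains a generic source. ∎

### 2) One active mode, or one inactive mode

We need a classical fact about generic projections of plane curves.

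**Lemma 6.** *Let $\phi,\psi$ be rational functions on the Riemann sphere. Suppose that $(\phi,\psi)$ is an injective immersion on the set where both are finite. Then for all but finitely many $\beta\in\mathbb C$, the monodromy group of $\phi-\beta\psi$ is the full symmetric group.*

*Proof.* For all but finitely many $\beta$, no pole cancels. If the image curve is a line, the degree is one. Otherwise, a degenerate critical point corresponds to an inflectional tangent of the form $\{\phi-\beta\psi=\text{const}\}$. Two critical points with the same finite value correspond to a bitangent of that form. A complex plane curve other than a line has finitely many such tangents. So for all but finitely many $\beta$, every finite critical value gives a transposition. These transpositions generate a transitive group, which must be the symmetric group. ∎

**Lemma 7.** *Let $m\ge3$ and $r\in\{1,m-1\}$. Then $(m,r,\lambda)$ is $k$-obstructed for $k<(3^m-1)/2$. If $m\ge4$, then $(m,r,D)$ is $k$-obstructed for $k<(3^{m-1}-1)/2$.*

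*Proof.* **Step 1: a chain.** Consider the system
$$K\circ Y-Z=C+tE,\qquad(Y,Z)\in\mathcal N_1,\quad t\in\mathbb C.\tag{10}$$
First take $K=I$ and $E=e_me_m^{\mathsf T}$. Let $C$ be symmetric and tridiagonal, with diagonal $(c_1,\dots,c_{m-1},0)$ and nonzero off-diagonal entries $b_1,\dots,b_{m-1}$.

Write $Y=yy^{\mathsf T}$ and eliminate $Z$. The remaining condition $Zy=0$ reads
$$b_iy_{i+1}=y_i^3-c_iy_i-b_{i-1}y_{i-1}\quad(i<m),\qquad t\,y_m=y_m^3-b_{m-1}y_{m-1},$$
with $y_0=0$. These equations are triangular in $(y_2,\dots,y_m,t)$, so they have full rank where $y_m\ne0$.

Each $y_j$ is an odd polynomial in $y_1$ of degree $3^{j-1}$. The map $y_1\mapsto(y_{j-1},y_j)$ is an injective immersion, because the recursion can be run backwards. The solutions $(Y,Z,t)$ with $y_m\ne0$ are parametrized by $u=y_1^2$. Put
$$f_j=y_j^2-b_{j-1}y_{j-1}/y_j ,$$
which is a rational function of $u$.

For $j=2,\dots,m$ in turn, we choose $c_{j-1}$ and $b_{j-1}$ so that $y_j(y_1)$ has monodromy group $\mathrm{Sym}_{3^{j-1}}$ and $f_j(u)$ has monodromy group $\mathrm{Sym}_{(3^j-1)/2}$.

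To choose $c_{j-1}$, apply Lemma 6 to
$$h:=b_{j-1}y_j=(y_{j-1}^3-b_{j-2}y_{j-2})-c_{j-1}y_{j-1}.$$
We also require $h'(0)\neq0$, which excludes at most one more value.

To choose $b_{j-1}$, note that
$$b_{j-1}^2f_j=\phi-b_{j-1}^4\psi,\qquad\phi=h^2,\quad\psi=y_{j-1}/h .$$
The only common zero of $h$ and $y_{j-1}$ is $y_1=0$. So $\phi$ and $\psi$ are both finite exactly at $u=0$ and at the finite $u$ with $h\ne0$. Where $h\neq0$, the pair $(\phi,\psi)$ determines $\pm(y_{j-1},h)$ and is a local coordinate system for it. At $u=0$ we have $\phi=0$ and $d\phi/du=h'(0)^2\ne0$. So $(\phi,\psi)$ is an injective immersion in $u$, and Lemma 6 applies. The degree of $f_j$ is its number of poles, which is
$$3^{j-1}+\frac{3^{j-1}-1}{2}=\frac{3^j-1}2 .$$

On the solution curve,
$$t=f_m,\qquad Y_{mm}=y_m^2,\qquad Z_{mm}=y_m^2-t=\frac{b_{m-1}^2}{f_{m-1}-c_{m-1}} .$$
These functions give symmetric groups of degrees $(3^m-1)/2$, $3^{m-1}$ and $(3^{m-1}-1)/2$, respectively. For $Y_{mm}$ we use (O2), and the fact that distinct vectors $y$ with the same $y_m\ne0$ give distinct matrices $Y$. Hence there are regular $k$-obstructions for $t$ in the range claimed for $\lambda$, and for $Y_{mm}$ and $Z_{mm}$ in the range claimed for $D$. Along them $Z$ has rank $m-1$, since it is singular and tridiagonal with nonzero off-diagonal entries.

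**Step 2: undoing the scaling.** Now let $K$ be as in (6). Substitute $Y=GY'G$, $Z=G^{-1}Z'G^{-1}$ and $C=G^{-1}C'G^{-1}$, where $C'$ is the matrix of Step 1. Then (10) becomes
$$K'\circ Y'-Z'=C'+t\,GEG .$$
We consider two cases as $\eta\to0$.

* (a) Take $E=I$ and $\alpha_i=\eta^{m+1-i}$. Then $GEG/g_m^2\to e_me_m^{\mathsf T}$ and $\operatorname{tr}Y/g_m^2\to Y'_{mm}$.
* (b) Take $E=\operatorname{diag}(K_{ii})$ and $\alpha_i=\eta^{i}$. Then $g_m^2GEG\to e_me_m^{\mathsf T}$ and $g_m^2\operatorname{tr}Z\to Z'_{mm}$.

In both cases, after rescaling $t$, the limit is the system of Step 1. Fix a small $\eta$. By (O1), system (10) has regular obstructions for $t$ and $\operatorname{tr}Y$ in case (a), and for $t$ and $\operatorname{tr}Z$ in case (b).

It follows that, for a suitable diagonal $A$ with associated matrix $K$ and a suitable $C$, the system
$$K\circ\Delta-\Lambda=C+tI,\qquad(\Delta,\Lambda)\in\mathcal N_r,\tag{11}$$
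has regular obstructions for $t$ and $\operatorname{tr}\Delta$. For $r=1$, this is case (a).

For $r=m-1$, take the $a_i$ of case (b) and multiply them by $\sqrt{-1}$. This replaces each $K_{ij}$ by its reciprocal. Multiplying (11) entrywise by the negative of the original $K$ then gives case (b), with $(Y,Z)=(\Lambda,\Delta)$ and $t$ replaced by $-t$. Since $\operatorname{rank}Z=m-1$, this exchange identifies $\mathcal N_{m-1}$ with $\mathcal N_1$ near the continuations.

**Step 3: return to (3).** Take this $A$, and put
$$\Theta=I-A^2,\qquad W=I-A^2+\varepsilon W_1,\qquad W_1=C-ACA .$$
In (3), substitute $P=I+\varepsilon X$ and $\lambda=1+\varepsilon t$, and replace $(\Delta,\Lambda)$ by $(\varepsilon\Delta,\varepsilon\Lambda)$. After division by $\varepsilon$, the equations extend holomorphically to $\varepsilon=0$, where they read
$$X+\Delta-AXA=W_1,\qquad-X-\Lambda+A(X+\Delta+\Lambda)A=t(I-A^2).$$
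The first equation determines $X$. The sum of the two, divided entrywise by $1-a_ia_j$, is (11). Moreover,
$$(\lambda-1)/\varepsilon=t,\qquad(D-\operatorname{tr}\Theta)/\varepsilon=\operatorname{tr}W_1-\operatorname{tr}\Delta .$$
By (O1) and (O2), the KKT curve has the required regular obstructions for small $\varepsilon\ne0$. ∎

### 3) Adding a mode

**Lemma 8.** *If $(p,r,\tau)$ is $k$-obstructed, then so are $(p+1,r,\tau)$ and $(p+1,r+1,\tau)$.*

*Proof.* By Lemma 4, we may start from a generic source $\mathfrak s$ with a regular obstruction. Form its direct sum with a scalar source $(a,w,\theta)$ whose entries are algebraically independent over $\mathbb Q(\mathfrak s)$. We first consider block-diagonal solutions of (3). Denote the new diagonal entries by $p_0,\Delta_0,\Lambda_0$, and put $s_0=p_0+\Delta_0$.

For an inactive mode, take
$$\Delta_0=0,\qquad p_0=\frac{w}{1-a^2},\qquad\Lambda_0=\frac1{p_0}-\frac{\lambda\theta}{1-a^2}.$$
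Then $D$ changes by a constant, and the obstruction carries over.

For an active mode, take $\Lambda_0=0$. The scalar equations become $s_0=a^2p_0+w$ and $\lambda\theta p_0s_0=w$. Put $\varepsilon^2=w\theta/a^2$ and $\theta p_0=\varepsilon\chi$. The second equation is then
$$\lambda(\chi^2+\varepsilon\chi)=1,$$
and $D$ increases by $\varepsilon\chi$. At $\varepsilon=0$, the old branches combined with both choices $\chi=\pm\lambda^{-1/2}$ form a regular obstruction, by (O3). By (O1), it persists if we choose $(a,w,\theta)$ with $\varepsilon$ small.

In both cases we now have an obstruction that is regular among block-diagonal unknowns. Conjugation by $\operatorname{diag}(I_p,-1)$ is a symmetry, so the kernel of the full Jacobian splits into a block-diagonal part and an off-diagonal part. It remains to show that the off-diagonal part is zero.

Let $x,z,l\in\mathbb C^p$ be the off-diagonal variations of $P,\Delta,\Lambda$. Linearizing (3) gives
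$$x+z=aAx,\qquad \frac{P^{-1}x}{p_0}+l=aA^{\mathsf T}\Big(\frac{S^{-1}(x+z)}{s_0}+l\Big).$$
Linearizing $\Delta\Lambda=0$ gives $z=-\Delta l/\Lambda_0$ in the inactive case and $l=-\Lambda z/\Delta_0$ in the active case.

The determinant of this square linear system is a rational function, defined over $\mathbb Q$, on $\mathcal V\times\mathbb C^3$. Here $\mathbb C^3$ has coordinates $(a,p_0,\Lambda_0)$ or $(a,p_0,\Delta_0)$, respectively. At $a=0$ the system reduces to
$$(p_0P+\Delta/\Lambda_0)\,l=0\qquad\text{or}\qquad(P^{-1}/p_0+\Lambda/\Delta_0)\,z=0 ,$$
which is nonsingular for large $\Lambda_0$ or $\Delta_0$. So the determinant is not identically zero.

Our branches are generic points of $\mathcal V\times\mathbb C^3$, because $\mathfrak s,a,w,\theta,\tau$ are algebraically independent. So the determinant is defined and nonzero on them outside isolated points. After moving the loops, the obstruction is regular in dimension $p+1$. ∎

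## Appendix C. Proof of Theorem 1

Fix $0<r<p$ and $\tau\in\{\lambda,D\}$, and let $k=N_\tau-1$. The pair $(p,r)$ can be reached by the steps of Lemma 8 from each of $(2,1)$, $(p-r+1,1)$ and $(r+1,r)$. So Lemmas 5 and 7 show that $(p,r,\tau)$ is $k$-obstructed. Thus the group $H$ of Lemma 4 is not in $\mathcal G_k$.

**Step 1: the rate and distortion determine the solution.** We claim that
$$\mathbb Q(\mathcal V)=\mathbb Q(\mathfrak s,\lambda,D,\rho).\tag{12}$$
By Lemma 4(a), $\mathcal V$ is a finite union of holomorphic sheets over a suitable small open set of $(\mathfrak s,\lambda)$. If (12) failed, two distinct sheets would carry the same functions $D$ and $\rho$.

On a sheet, let $L=\log\rho+\lambda D$, and vary only $\Theta$. By (3),
$$dL=\lambda\operatorname{tr}(P\,d\Theta)+\operatorname{tr}(\Lambda\,d\Delta).$$
Since $\Delta$ has constant rank, $d\Delta=M\Delta+\Delta M^{\mathsf T}$ for some $M$. As $\Delta\Lambda=0$, the last trace vanishes. So the two sheets have the same $P$. By (3), they have the same $\Delta$ and the same $\Lambda-A^{\mathsf T}\Lambda A$. For generic $A$, this determines $\Lambda$. The sheets coincide, which proves (12).

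**Step 2: specialization.** By (12), some integer linear combination $\vartheta$ of $\lambda,D,\rho$ generates $\mathbb Q(\mathcal V)$ over $\mathbb Q(\mathfrak s,\tau)$. Let $\Phi(\mathfrak s,\tau,X)$ be its minimal polynomial, with denominators cleared. Then $\Phi(\mathfrak s,\tau,\vartheta)=0$ at every point of $\mathcal V$. Every irreducible factor of $\Phi$ over $\mathbb K(\tau)$ has Galois group $H$.

The last statement remains true over $\mathbb C(\tau)$ for every specialization of $\mathfrak s$ outside a hypersurface $\{f=0\}$ defined over $\mathbb Q$. To see this, generate the splitting field over $\mathbb K(\tau)$ by a root of an irreducible polynomial $\Psi\in\mathbb K[\tau,X]$. Express all roots of $\Phi$ and $\Psi$ as polynomials in that root. These identities involve finitely many elements of $\mathbb K$, which are integral over $\mathbb Q[\mathfrak s,1/f]$ for a suitable $f\neq0$. So the identities can be specialized wherever $f\ne0$.

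By the Bertini-Noether theorem [19], an absolutely irreducible polynomial stays so under all specializations outside a hypersurface. After enlarging $f$, we may therefore assume that $\Psi$ stays irreducible, and that no denominator, leading coefficient or discriminant vanishes identically in $\tau$. The Galois group and its action on the roots of $\Phi$ are then unchanged. Finally, replace $f$ by the product of these polynomials over all $r$ and both choices of $\tau$.

**Step 3: conclusion.** Let $\mathfrak s$ be a real source with $f(\mathfrak s)\ne0$. By Lemma 2, each $\lambda\in J$ gives a point of $\mathcal V$ with $\rho=e^{2R(\lambda)}$.

Suppose that $D(\lambda)$ or $R(\lambda)$ has a closed form of order $N_\lambda-1$ on $J$. By (4), its tower extends to one containing both $D$ and $\rho$, and hence $\vartheta$. But $\vartheta$ is a root of $\Phi(\mathfrak s,\lambda,\cdot)$, so its Galois group is $H\notin\mathcal G_k$. This contradicts Lemma 3 and proves (i).

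Suppose that $R^{\mathrm{SRD}}$ has a closed form of order $N_D-1$ on $D(J)$. Then $\lambda=-2\,dR^{\mathrm{SRD}}/dD$ and $\rho=\exp(2R^{\mathrm{SRD}})$ lie in a common tower of that order. The same contradiction, with $\tau=D$, proves (ii).

Finally, every real source is obtained by (2) from one with $\Theta=I$. So $f(TAT^{-1},TWT^{\mathsf T},T^{-\mathsf T}T^{-1})$ is a nonzero polynomial in $(A,W)$ for some rational $T$. The functions $D$, $R$ and $r$ are invariant under (2), so this polynomial serves for $\Theta=I$. ∎

## Appendix D. Proof of Theorem 2

Let $\varphi(s)=\log(1+1/s)$. This function is decreasing and convex, with $\varphi''(s)\le2/s^3$. Since $A$ is orthogonal and $W=I$, the objective in (1) is $\frac12\operatorname{tr}\varphi(P)$. Put
$$x=\frac{D+1-2\mu}{p}.$$
Since $0\le\mu\le\frac12$, we have $x\ge D/p\ge p^2$.

**Lower bound.** Let $P$ be feasible, and partition $\Delta=APA^{\mathsf T}+I-P\succeq0$ into $2\times2$ blocks. The matrix with entries $Y_{ij}=\frac12\operatorname{tr}\Delta_{ij}$ is positive semidefinite. It has $Y_{ii}=1$, because conjugation by a rotation preserves the trace. By the definition of $\Theta$,
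$$\operatorname{tr}(\Theta P)=\operatorname{tr}P+\operatorname{tr}\big((\Pi\otimes I_2)(\Delta-I)\big)=\operatorname{tr}P+2\operatorname{tr}(\Pi Y)-1.\tag{13}$$
So $\operatorname{tr}P\le px$, and Jensen's inequality gives $R^{\mathrm{SRD}}(D)\ge\frac p2\varphi(x)$.

**Upper bound.** Let $Y$ attain $\mu$. Define a symmetric block matrix $L$ by
$$L_{ii}=0,\qquad L_{ij}=Y_{ij}\big(U(\omega_i-\omega_j)-I_2\big)^{-1}\quad(i\ne j).$$
For $i\neq j$ we have $1/N\le|\omega_i-\omega_j|\le\pi/2$, so $\|L_{ij}\|\le2N$. Hence $\|L\|\le2N^2=p^2/2\le x/2$.

Put $P=xI+L\succ0$. The blocks of $L$ commute with rotations, so
$$APA^{\mathsf T}+I-P=Y\otimes I_2\succeq0 .$$
By (13), $\operatorname{tr}(\Theta P)=D$. Thus $P$ is feasible. Since $\operatorname{tr}L=0$, Taylor's theorem gives
$$\tfrac12\operatorname{tr}\varphi(P)\le\frac p2\varphi(x)+\frac p2\cdot\frac{8\|L\|^2}{x^3}\le\frac p2\varphi(x)+\frac{p^8}{D^3}.\qquad∎$$

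## References

[1] A. K. Gorbunov and M. S. Pinsker, "Prognostic epsilon entropy of a Gaussian message and a Gaussian source," *Probl. Inf. Transm.*, vol. 10, 1974.

[2] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[5] P. A. Stavrou, T. Tanaka, and S. Tatikonda, "The time-invariant multidimensional Gaussian sequential rate-distortion problem revisited," *IEEE Trans. Autom. Control*, vol. 65, 2020; arXiv:1711.09853.

[6] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, 2017.

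[7] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[8] P. A. Stavrou, T. Charalambous, C. D. Charalambous, and S. Loyka, "Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss-Markov processes," *SIAM J. Control Optim.*, vol. 56, 2018.

[9] P. A. Stavrou, T. Charalambous, C. D. Charalambous, S. Loyka, and M. Skoglund, "Asymptotic reverse-waterfilling characterization of nonanticipative rate distortion function of vector-valued Gauss-Markov processes with MSE distortion," in *Proc. IEEE Conf. Decision and Control*, 2018.

[10] P. A. Stavrou and M. Skoglund, "Indirect NRDF for partially observable Gauss-Markov processes with MSE distortion: Complete characterizations and optimal solutions," arXiv:1912.07640.

[11] J. Miao, J. Wu, and E. R. Young, "Multivariate rational inattention," *Econometrica*, vol. 90, 2022.

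[12] H. Afrouzi and C. Yang, "Dynamic rational inattention and the Phillips curve," CESifo Working Paper 8840, 2021.

[13] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

[14] K. Kalra and V. V. Kocharovsky, "Quantum-advantage resource of a two-mode Gaussian state: Analytical theory of convex optimization and a Galois no-go for the closed-form solution," arXiv:2607.00266.

[15] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, "The Galois complexity of graph drawing," *J. Graph Algorithms Appl.*, vol. 19, 2015.

[16] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.

[17] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.

[18] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

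[19] M. D. Fried and M. Jarden, *Field Arithmetic*, 3rd ed. Springer, 2008, Section 9.4.
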